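# The Limits of Self-Financing Transfers for the Efficiency of Variational Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni showed that variational equilibria (VE) of concave resource allocation games can be arbitrarily inefficient. He also identified a class of games whose VE are efficient under every convex shared constraint. We ask how close to this class an arbitrary game can be brought by transfers among its $N$ players. The transfers are deterministic, continuously differentiable functions of the allocation that keep each payoff concave in the player's own strategy. They may be tailored to the externalities, but not to the players' private utilities or to the constraint. We prove that the best efficiency they can guarantee for the worst VE is exactly $1/N$, so that equal sharing is optimal. For $N\ge3$, allowing total payoffs between zero and $B$ times the shared utility, with $1\le B\le N$, raises this to exactly $B/N$. If the partial derivatives of the shared utility vary by at most a factor $\kappa\in[2,\sqrt N]$, the optimal loss is of order $\kappa/N$. Finally, if $N\ge3$ and the constraint is a single linear inequality with known weights and an unknown but bounded capacity, the loss can be made arbitrarily small, and zero for smooth games.

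## I. Introduction

In a shared-constraint game, players choose their strategies noncooperatively while the tuple of strategies is confined to a common set. A variational equilibrium (VE) is an equilibrium at which all players face the same shadow price for this constraint [2], [3]. Kulkarni [1] studied the efficiency of the VE when the constraint describes a finite resource and utilities may depend on the whole allocation. He found that the worst case efficiency over a natural class $\mathcal F$ of concave games is zero. He also described a subclass $\mathcal F'$ on which every VE is efficient.

The efficiency of $\mathcal F'$ is robust in two ways. It holds for every convex shared constraint, as observed in [1]. It also survives when each player is given an additional private utility for its own portion. These two properties in fact characterize $\mathcal F'$ (Theorem V.1). An extension that keeps both must therefore settle for approximate efficiency, and this paper determines the best approximation that transfers can deliver.

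We consider an administrator who knows the interdependent part of the utilities exactly and may redistribute it among the players. The administrator may charge players who consume nothing, treat identical players differently, and design a new rule for every game. The private utilities and the constraint are fixed only after the rule. For example, $x_i$ may be the observed throughput of user $i$, while the bandwidth $w_i$ needed per unit of throughput varies with the channel. The constraint is then $w^Tx\le C$. It is the constraint of [1] in the variables $w_ix_i$, but the rule cannot depend on $w$ or $C$.

Splitting the shared utility equally guarantees efficiency $1/N$. Our main result, Theorem IV.2, is that no self-financing rule does better in the worst case. The hard games are smooth, and the bound needs only linear private utilities and one linear constraint. For $N\ge3$, the theorem also gives the exact tradeoff between efficiency and outside subsidy.

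We then examine two ways around this bound. The first is the bounded gradient assumption of [1], which gives efficiency $1/\kappa$ there when the gradient bounds have ratio $\kappa$. Transfers achieve $1-(\kappa-1)/N$. We prove that this loss is optimal up to an absolute constant for $2\le\kappa\le\sqrt N$. The second is to reveal the weights $w$ and an upper bound on the capacity. For $N\ge3$, every smooth game can then be made exactly efficient, including the games that yield the bound $1/N$.

Section II sets up the model and Section III discusses earlier work. Section IV proves the main bound. Section V characterizes the games that need no transfers, Section VI treats the two remedies, and Section VII concludes.

## II. Preliminaries

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x_i\ge0$, and $(s,x^{-i})$ denotes $x$ with coordinate $i$ replaced by $s$. We write $e_i$ for the unit vectors and $\mathbf 1$ for their sum. Vector inequalities hold in every coordinate. A game is a tuple $\Phi=(\varphi_1,\dots,\varphi_N)$, and its aggregate utility is $\Theta=\sum_i\varphi_i$. Since the constraint will vary, we impose the standing assumption of [1] on the whole orthant.

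**Assumption II.1.** Each $\varphi_i$ is continuously differentiable on $\mathbb R^N_+$, is concave and strictly increasing in $x_i$, and has $\varphi_i(0)\ge0$. The function $\Theta$ is concave and $\nabla\Theta\ge0$.

Let $\mathcal F$ be the class of such games. Note that $\Theta\ge0$. We use three subclasses from [1].

- $\mathcal P$ consists of the perfectly competitive games $U=(U_1(x_1),\dots,U_N(x_N))$. These serve as private utilities.
- $\mathcal F'$ consists of the games with $\nabla_i\varphi_i=\nabla_i\Theta$ for all $i$. By [1, Section V], these are the games of the form $\varphi_i=\frac1{N-1}\sum_j\eta_j(x^{-j})-\eta_i(x^{-i})$.
- $\mathcal F^{[\alpha,\beta]}$, for $0<\alpha<\beta$, consists of the games with $\alpha\mathbf 1\le\nabla\Theta\le\beta\mathbf 1$.

**Definition II.1 (Scheme).** A *scheme* for $\Phi\in\mathcal F$ is a tuple $\Psi=(\psi_1,\dots,\psi_N)$ of continuously differentiable functions on $\mathbb R^N_+$ with $\psi_i$ concave in $x_i$. It is *self-financing* if $\sum_i\psi_i=\Theta$. For $B\ge1$, it is *$B$-bounded* if $0\le\sum_i\psi_i\le B\Theta$.

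Player $i$ receives the transfer $\psi_i-\varphi_i$ and thus maximizes $\psi_i(x)+U_i(x_i)$. An individual $\psi_i$ may be negative or decreasing. We write
$$a(x)=\big(\nabla_1\psi_1(x),\dots,\nabla_N\psi_N(x)\big),\qquad W(x)=\Theta(x)+\sum_iU_i(x_i)$$
for the vector of incentives and the welfare. Transfers do not enter the welfare.

**Definition II.2 (VE).** Given $\Psi$, $U\in\mathcal P$ and a compact convex set $V\subset\mathbb R_+^N$, a point $x\in V$ is a VE if
$$\sum_i\big(a_i(x)+U_i'(x_i)\big)(z_i-x_i)\le0\qquad\text{for all }z\in V.$$

For $w>0$ and $C>0$, let $\mathbb C(w,C)=\{x\ge0: w^Tx\le C\}$. We consider three nested families of constraints.

- $\mathcal V(w,\bar C)$ contains the sets $\mathbb C(w,C)$ with $w$ fixed and $C\le\bar C<\infty$.
- $\mathcal V_{\rm lin}$ contains all the sets $\mathbb C(w,C)$.
- $\mathcal V_{\rm cvx}$ contains all compact convex subsets of $\mathbb R^N_+$ that have a nonzero point.

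**Definition II.3 (Guarantee).** The *guarantee* of $\Psi$ over a family $\mathcal V$ is
$$\vartheta_\Theta(\Psi;\mathcal V)=\inf\left\{\frac{W(x)}{\max_{z\in V}W(z)}\ :\ U\in\mathcal P,\ V\in\mathcal V,\ x\text{ a VE}\right\}.$$
The *optimal guarantee* for a class $\mathcal G\subseteq\mathcal F$ is
$$\vartheta^*(\mathcal G;\mathcal V)=\inf_{\Phi\in\mathcal G}\ \sup_{\Psi\text{ self-financing}}\vartheta_\Theta(\Psi;\mathcal V).$$

Two elementary facts will be used repeatedly.

**Lemma II.1.** Suppose $a=\nabla P$, where $P$ is concave and $\rho\Theta\le P\le\Theta$ for some $\rho\le1$. Then $\vartheta_\Theta(\Psi;\mathcal V_{\rm cvx})\ge\rho$.

*Proof.* Every VE maximizes $P+\sum_iU_i$ over $V$, and this function lies between $\rho W$ and $W$. ∎

The second fact concerns a box in $\mathbb R^N_+$. Let $v_S$ be the vertex whose coordinates take their upper values on $S\subseteq\mathcal N$ and their lower values elsewhere. The *mixed difference* of a function $f$ over the box can be computed along the edges in any one direction $j$:
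$$\Delta f:=\sum_{S\subseteq\mathcal N}(-1)^{N-|S|}f(v_S)=\sum_{S\not\ni j}(-1)^{N-|S|-1}\big[f(v_{S\cup\{j\}})-f(v_S)\big].\tag{1}$$
In particular, $\Delta\psi_j$ is determined by $a_j$.

## III. Relation to past work

### A. Exact efficiency with a balanced budget

Holmström [4] showed that a team with a differentiable technology cannot share its output in a balanced way and also have an efficient Nash equilibrium. Legros and Matthews [5] showed that efficiency becomes possible for some technologies, including perfect complements, when the rule is fitted to known preferences. Recent work of Liu, Farina and Ozdaglar [6] studies payment plans that support the social optimum of a given game.

When preferences are unknown, the benchmark is the rule of Groves [7], which gives every player the full social incentive. It can be balanced only if a mixed difference of the form (1) vanishes. This condition is due to Holmström [8], and Walker [9] used the alternating sum over a box to prove impossibility. The description of $\mathcal F'$ in [1] is a condition of the same kind. In cost sharing, Moulin [10] showed that efficiency and balance are compatible exactly when the cost is a polynomial of degree less than $N$ in total demand. He then kept exact efficiency and bounded the imbalance.

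We borrow the alternating sum from this literature. By itself it rules out only exact efficiency. The work in our lower bounds is to control all $2^N$ terms from an approximate guarantee, which may be barely above $1/N$.

### B. Approximate efficiency

Vetta [11] and Bachrach, Syrgkanis and Vojnović [12] obtained efficiency $1/2$ for submodular values under rules that pay each player at least its marginal contribution. In [12] it is also shown that, with linear effort costs, the inefficiency of such rules can grow linearly in $N$. Marden and Wierman [13] established limits on balanced rules that use only local information. Our lower bounds concern the VE, and they apply to all schemes designed with full knowledge of $\Theta$.

Nath and Sandholm [14] proved a tight normalized additive loss of $1/N$ for deterministic, neutral, strategyproof and balanced mechanisms. Their proof rests on a characterization of mechanisms over arbitrary bounded valuations, which is not available for our games. The scheme in Theorem VI.1 adapts the familiar idea of leaving one player out, used in [14] and by Bailey [15]. Our contribution there is the matching lower bound. In Theorem VI.3 we balance the budget through terms that a player cannot influence, as do Groves and Ledyard [16].

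We know of no earlier determination of the optimal efficiency of the VE under balanced transfers.

## IV. Worst Case Efficiency

Any positive allocation becomes a VE for suitable linear private utilities and a suitable linear constraint. A guarantee therefore restricts the incentives at every point.

**Lemma IV.1.** Let $\Phi\in\mathcal F$, and let $\Psi$ be a scheme with $\vartheta_\Theta(\Psi;\mathcal V_{\rm lin})\ge\rho>0$.

(a) $a(x)\ge0$ for all $x\ge0$.

(b) Let $x>0$, $z\ge0$ and $u\ge0$ with $u\ne0$. If $(a(x)+u)^T(z-x)\le0$, then
$$\rho\,\big(\Theta(z)+u^Tz\big)\le\Theta(x)+u^Tx.\tag{2}$$

(c) If $\rho>1/N$, then for all $x>0$,
$$a(x)^Tx\le K\Theta(x),\qquad K:=\frac4{(\rho-1/N)^2}.\tag{3}$$

The proof is in Appendix A. Part (c) says that a scheme which beats $1/N$ cannot offer strong incentives where $\Theta$ is small. We apply it to a game in which $\Theta$ is small whenever any one coordinate is small.

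**Example IV.1.** For $\delta>0$, let $\tau=\delta/\ln N$ and
$$\Theta(x)=-\tau\ln\Big(\frac1N\sum_ie^{-x_i/\tau}\Big),\qquad \Phi_\delta=(\Theta/N,\dots,\Theta/N).$$
The function $\Theta$ is smooth and concave, with $\Theta(0)=0$ and $\nabla\Theta>0$. Hence $\Phi_\delta\in\mathcal F$. Moreover,
$$\min_ix_i\le\Theta(x)\le\min_ix_i+\delta.\tag{4}$$

**Theorem IV.2.** Let $\mathcal V$ be either $\mathcal V_{\rm lin}$ or $\mathcal V_{\rm cvx}$.

(a) For every $N\ge2$, we have $\vartheta^*(\mathcal F;\mathcal V)=1/N$. More precisely, the scheme $\psi_i=\Theta/N$ guarantees $1/N$ for every $\Phi\in\mathcal F$. For every $\rho>1/N$, there is $\delta>0$ such that every self-financing scheme for $\Phi_\delta$ has guarantee less than $\rho$.

(b) Let $N\ge3$ and $1\le B\le N$. The scheme $\psi_i=B\Theta/N$ guarantees $B/N$ for every $\Phi\in\mathcal F$. For every $\rho>B/N$, there is $\delta>0$ such that every $B$-bounded scheme for $\Phi_\delta$ has guarantee less than $\rho$.

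*Proof.* The positive statements follow from Lemma II.1 with $P=B\Theta/N$, where $B=1$ in (a).

For the negative statements, it suffices to treat $\mathcal V_{\rm lin}$ and $B/N<\rho\le1$. Let $K$ be as in (3). Fix $\sigma\in(0,1)$ so small that
$$\rho':=\rho-2\sqrt{2\sigma}-2K\sigma>B/N.$$
Let $\delta<\sigma$, and suppose that a $B$-bounded scheme for $\Phi_\delta$ has guarantee at least $\rho$. If $N=2$, suppose also that it is self-financing. We derive a contradiction for all $\delta$ below a threshold that depends only on $N$, $B$ and $\rho$.

*Step 1: the players with small portions need a total incentive of $\rho'$.* Let $J$ be a nonempty proper subset of $\mathcal N$. Suppose $x_j\in[\delta,\sigma]$ for $j\in J$, and $x_k=1$ for $k\notin J$. We claim that
$$\sum_{j\in J}a_j(x)\ge\rho'.\tag{5}$$

Put $m=\sqrt{2\sigma}$ and $t=\mathbf 1^Ta(x)$. By (4), $\Theta(x)\le2\sigma=m^2$. Choose $k\notin J$ and set
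$$u=me_k,\qquad z=\frac{m}{t+m}\mathbf 1.$$
Then $(a(x)+u)^Tz=m\le(a(x)+u)^Tx$. So (2) and (4) give $\rho m/(t+m)\le m^2+m$, and hence
$$t\ge\frac{\rho}{1+m}-m\ge\rho-2m.$$
By (3), the players outside $J$ contribute at most $a(x)^Tx\le2K\sigma$ to $t$. This proves (5).

*Step 2: the budget limits the accumulated incentives.* For $x\in[\delta,1]^N$, define
$$D_j(x)=\psi_j(x)-\psi_j(\delta,x^{-j})=\int_\delta^{x_j}a_j(s,x^{-j})\,ds.$$
Apply (1) to $\psi_j$ on the box $\prod_i[\delta,x_i]$, in direction $j$. The edge that ends at $x$ contributes $D_j(x)$.

On every other edge in direction $j$, some coordinate other than $j$ equals $\delta$. There $\Theta\le2\delta$, so (3) gives $0\le a_j\le2K\delta/s$ at the point whose $j$th coordinate is $s$. The increment of $\psi_j$ along such an edge thus lies in $[0,2K\delta\ln(1/\delta)]$. Summing over $j$,
$$\Big|\sum_jD_j(x)-\Delta\Big(\sum_j\psi_j\Big)\Big|\le N2^NK\delta\ln(1/\delta).$$

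At the vertex $x$ we have $\sum_j\psi_j\le B(\min_ix_i+\delta)$. At all other vertices, $0\le\sum_j\psi_j\le2B\delta$. Therefore
$$\sum_jD_j(x)\le B\min_ix_i+\gamma,\qquad\gamma:=N2^NK\delta\ln(1/\delta)+2^{N+1}B\delta.\tag{6}$$
For a self-financing scheme, the same estimates and (4) also give
$$\sum_jD_j(x)\ge\min_ix_i-\gamma.\tag{7}$$
The number $\gamma$ does not depend on the scheme, and it tends to zero with $\delta$.

*Step 3: averaging over pairs, for $N\ge3$.* Let $x^i(s)$ have coordinate $i$ equal to $s$ and all others equal to $1$. Let $x^{ij}(s,r)$ have coordinates $i$ and $j$ equal to $s$ and $r$, and all others equal to $1$.

For $s\in[\delta,\sigma]$, inequality (5) with $J=\{i\}$ gives $D_i(x^i(s))\ge\rho'(s-\delta)$. Since $a\ge0$, inequality (6) at $x^i(s)$ yields
$$\rho'(s-\delta)+\sum_{j\ne i}\int_\delta^\sigma a_j(x^{ij}(s,r))\,dr\le Bs+\gamma.$$
Integrate over $s\in[\delta,\sigma]$ and sum over $i$. Because $x^{ji}(r,s)=x^{ij}(s,r)$, each unordered pair $\{i,j\}$ contributes
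$$\int_\delta^\sigma\!\!\int_\delta^\sigma(a_i+a_j)(x^{ij}(s,r))\,dr\,ds\ \ge\ \rho'(\sigma-\delta)^2.$$
Here we used (5) with $J=\{i,j\}$, which is a proper subset since $N\ge3$. Thus
$$\Big(\frac N2+\frac{N(N-1)}2\Big)\rho'(\sigma-\delta)^2\le N\Big(\frac{B\sigma^2}2+\gamma\sigma\Big).$$
Equivalently, $N\rho'(\sigma-\delta)^2\le B\sigma^2+2\gamma\sigma$. Since $N\rho'>B$, this fails for small $\delta$.

*Step 4: two players.* Here $B=1$. By $a\ge0$, (5) and (6),
$$D_2(\sigma,\sigma)\le D_2(\sigma,1)\le\sigma+\gamma-\rho'(\sigma-\delta).$$
Exchanging the players gives the same bound for $D_1(\sigma,\sigma)$. Adding the two bounds and using (7), we obtain $2\rho'(\sigma-\delta)\le\sigma+3\gamma$. Since $2\rho'>1$, this also fails for small $\delta$. ∎

The lower bound uses only linear private utilities, and it does not use the concavity of $\psi_i$.

In [1, Section VI-B], efficiency is obtained in a model where a common term enters every player's objective but is counted only once in the welfare. The scheme $\psi_i=\Theta$, with $B=N$, is the analogue for a common benefit. Part (b) shows that, for $N\ge3$, any reduction of this $N$-fold payout lowers the optimal guarantee in proportion.

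## V. Games That Need No Transfers

We now determine when the scheme $\Psi=\Phi$ already has guarantee one. Define the vector $\xi(x)$ of *marginal externalities* by
$$\xi_i(x)=\nabla_i\Theta(x)-\nabla_i\varphi_i(x).$$
The class $\mathcal F'$ is given by $\xi\equiv0$.

**Theorem V.1.** Let $\Phi\in\mathcal F$.

(a) $\vartheta_\Theta(\Phi;\mathcal V(w,\bar C))=1$ if and only if $\xi(x)$ is a scalar multiple of $w$ at every $x\in\mathbb C(w,\bar C)$.

(b) For $\mathcal V=\mathcal V_{\rm lin}$ or $\mathcal V_{\rm cvx}$, we have $\vartheta_\Theta(\Phi;\mathcal V)=1$ if and only if $\Phi\in\mathcal F'$.

*Proof.* (a) Let $x$ be a VE on $\mathbb C(w,C)$. All marginal payoffs are positive, so $w^Tx=C$. Since $W$ is nondecreasing, it has a maximizer $z$ with $w^Tz=C$. Concavity and Definition II.2 give
$$W(z)-W(x)\le\nabla W(x)^T(z-x)\le\xi(x)^T(z-x).\tag{8}$$
The right side vanishes if $\xi(x)$ is a multiple of $w$.

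Conversely, suppose the guarantee is one, and let $x>0$ satisfy $w^Tx\le\bar C$. Choose $\lambda$ so large that $u=\lambda w-a(x)>0$, and let $U_i(s)=u_is$. Then $x$ is a VE on $\mathbb C(w,w^Tx)$, so it maximizes $W$ there. Since $x>0$, the gradient $\nabla W(x)=\lambda w+\xi(x)$ is a multiple of $w$. Hence so is $\xi(x)$. Continuity extends this to the boundary.

(b) If the guarantee is one, then by (a) the vector $\xi(x)$ is a multiple of every $w>0$, and so it is zero. The converse is Lemma II.1 with $P=\Theta$. ∎

Thus $\mathcal F'$ cannot be enlarged without giving up one of its two robustness properties. For the constraint $\mathbf 1^Tx\le C$ alone, however, the marginal externalities need only be equal across players, because the shadow price absorbs their common value. We exploit this in Section VI-B.

## VI. Remedying the Bound $1/N$

### A. Aggregate utilities with bounded gradients

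In Example IV.1, removing any one player destroys almost all of the aggregate utility. Bounded gradients limit this effect.

**Theorem VI.1.** Let $\Phi\in\mathcal F^{[\alpha,\beta]}$ and $\kappa=\beta/\alpha$. Some self-financing scheme has guarantee at least $1-(\kappa-1)/N$ over $\mathcal V_{\rm cvx}$.

*Proof.* Define
$$P(x)=\frac{\Theta(x)}N+\frac{N-1}{N^2}\sum_j\big(\Theta(0,x^{-j})+\alpha x_j\big),$$
$$\psi_i(x)=P(x)-\frac{N-1}N\Theta(0,x^{-i})-\frac\alpha N\sum_{j\ne i}x_j.$$
Then $P$ is concave, $a=\nabla P$ and $\sum_i\psi_i=\Theta$. Each term $\Theta(0,x^{-j})+\alpha x_j$ lies between $\Theta(x)-(\beta-\alpha)x_j$ and $\Theta(x)$. Since $\Theta(x)\ge\alpha\mathbf 1^Tx$,
$$\Theta(x)\ge P(x)\ge\Theta(x)-\frac{\beta-\alpha}N\mathbf 1^Tx\ge\Big(1-\frac{\kappa-1}N\Big)\Theta(x).$$
Lemma II.1 completes the proof. ∎

One might hope to reduce the loss further by corrections that leave out two or more players. In the following range, no scheme gains more than a constant factor.

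**Theorem VI.2.** There is an absolute constant $c>0$ such that, if $2\le\kappa=\beta/\alpha\le\sqrt N$ and $\mathcal V$ is $\mathcal V_{\rm lin}$ or $\mathcal V_{\rm cvx}$, then
$$1-\frac{\kappa-1}N\ \le\ \vartheta^*(\mathcal F^{[\alpha,\beta]};\mathcal V)\ \le\ 1-\frac{c\,\kappa}N.$$

The proof is in Appendix B, where $c$ is not optimized. It constructs a concave function whose slopes alternate between $\alpha$ and $\beta$ across the middle layers of a cube. A good scheme must follow these slopes closely, and (1) prevents it from doing so.

### B. Known weights

Suppose now that the administrator knows $w$ and an upper bound $\bar C$, but neither the capacity nor the private utilities. By Theorem V.1(a), it is enough to make the marginal externalities proportional to $w$. This reduces to a linear partial differential equation.

We use Malgrange's theorem [17]: every nonzero linear differential operator with constant real coefficients maps $C^\infty(\mathbb R^N)$ onto itself.

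**Theorem VI.3.** Let $N\ge3$, $\Phi\in\mathcal F$, $w>0$ and $0<\bar C<\infty$. For every $\varepsilon>0$, there is a self-financing scheme $\Psi$, itself in $\mathcal F$, with
$$\vartheta_\Theta(\Psi;\mathcal V(w,\bar C))\ge1-\varepsilon.$$
If $\Theta$ is the restriction of a function in $C^\infty(\mathbb R^N)$, one can take $\varepsilon=0$.

*Proof.* After rescaling the coordinates, assume $w=\mathbf 1$, and put $X=\mathbb C(\mathbf 1,\bar C)$. Choose $G\in C^\infty(\mathbb R^N)$ with $\|\nabla G-\nabla\Theta\|_\infty\le\eta$ on $X$. Polynomial approximation allows any $\eta>0$. If $\Theta$ is smooth or vanishes on $X$, take $G=\Theta$ or $G=0$ respectively, with $\eta=0$.

We first equalize the externalities. Let $Q_i=\prod_{j\ne i}\partial_j$. Choose $h\in C^\infty(\mathbb R^N)$ with $\sum_iQ_ih=(N-1)G$, and put
$$T_i=\Big(1-\frac1N\Big)G-Q_ih.$$
Then $\sum_iT_i=0$, and
$$\nabla_iT_i=\Big(1-\frac1N\Big)\nabla_iG-\partial_1\cdots\partial_Nh.$$
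The last term is the same for all players.

We next restore concavity and monotonicity. Let $\chi$ be a smooth function that equals one near $X$ and is supported in $[-R,R]^N$. Let $p:[0,\infty)\to[0,R+1]$ be smooth, concave and nondecreasing, with $p(s)=s$ on $[0,R]$. Define
$$Y_i(x)=\int_0^{x_i}\big(R+2-p(s)\big)\,ds+\sum_{j\ne i}p(x_i)\big(R+1-p(x_j)\big).$$
On the whole orthant, $\nabla_iY_i\ge1$ and $\nabla_i^2Y_i\le-p'(x_i)\le0$. On $[0,R]^N$,
$$\nabla_i^2Y_i=-1,\qquad\nabla_iY_i=N(R+1)+1-\mathbf 1^Tx.$$

Every term of $\sum_iY_i$ vanishes at the origin and involves at most two coordinates. Since $N\ge3$, we can subtract each term from the function $Y_k$ of a player $k$ whose coordinate does not occur in that term. This gives functions $Z_i$ with
$$\sum_iZ_i=0,\qquad Z_i(0)=0,\qquad\nabla_iZ_i=\nabla_iY_i.$$

Choose $L$ larger than the suprema of $|\nabla_i(\chi T_i)|$ and $|\nabla_i^2(\chi T_i)|$ for all $i$, and set
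$$\psi_i=\frac\Theta N+\chi T_i-T_i(0)+LZ_i.$$
Each $\psi_i$ is concave and strictly increasing in $x_i$. Also $\psi_i(0)=\Theta(0)/N$ and $\sum_i\psi_i=\Theta$. Thus $\Psi$ is self-financing and belongs to $\mathcal F$.

On $X$, the marginal externalities of $\Psi$ differ from a multiple of $\mathbf 1$ by at most $\eta$ in each coordinate. By (8), a VE on $\mathbb C(\mathbf 1,C)$ loses at most $2\eta C$ in welfare. If $\eta=0$, it is efficient. Otherwise $\max_X\Theta>0$. Concavity and $\Theta(0)\ge0$ then show that the optimal welfare is at least $(C/\bar C)\max_X\Theta$. The relative loss is therefore at most $2\eta\bar C/\max_X\Theta$, which is below $\varepsilon$ for small $\eta$. ∎

The games of Example IV.1 are smooth. For $N\ge3$, their optimal guarantee is thus exactly one over $\mathcal V(w,\bar C)$, although over $\mathcal V_{\rm lin}$ it tends to $1/N$ as $\delta\to0$.

## VII. Conclusions

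We determined how far transfers can extend the efficiency that Kulkarni established for $\mathcal F'$. Self-financing schemes that are independent of the private utilities and the constraint raise the worst case efficiency of the VE from zero to exactly $1/N$. With gradient ratio $\kappa\in[2,\sqrt N]$, their optimal loss is of order $\kappa/N$. With known weights, bounded capacity and at least three players, the loss can be made arbitrarily small.

Our lower bounds concern deterministic schemes and the worst VE. They do not cover randomized schemes or a favorable selection among equilibria. We also leave open the optimal loss for $\kappa>\sqrt N$, and the case of two players with known weights.

## Appendix

### A. Proof of Lemma IV.1

Fix $x>0$ and write $a=a(x)$. Suppose first that $u>0$ and $w=a+u>0$. With $U_i(s)=u_is$, the point $x$ is a VE on $\mathbb C(w,w^Tx)$. Hence (2) holds for all $z$ in this set.

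(a) Suppose $a_k<0$. For $j\ne k$, fix $u_j>0$ with $a_j+u_j>0$. Let $u_k=-a_k+\eta$ with $\eta>0$, so that $w_k=\eta$. Take $z=(w^Tx/\eta)e_k$. As $\eta\downarrow0$, the number $w^Tx$ stays bounded away from zero, so $u^Tz\to\infty$. The right side of (2) stays bounded, which is a contradiction. Thus $a(x)\ge0$ for $x>0$, and by continuity for all $x\ge0$.

(b) By (a), $(a+u)^Tx>0$. For $\theta\in(0,1)$ we therefore have $(a+u)^T(\theta z-x)<0$. This inequality persists when $u$ is replaced by $u+\eta\mathbf 1$ with $\eta>0$ small. Apply the first paragraph to $u+\eta\mathbf 1$ and $\theta z$. Then let $\eta\downarrow0$ and $\theta\uparrow1$.

(c) Let $A=a^Tx$, which we may assume is positive, and let $\eta=(\rho-1/N)/2$. Choose $k$ with $a_kx_k\le A/N$, and put
$$u=\frac{\eta A}{x_k}e_k,\qquad z=\frac{(1+\eta)A}{a_k+u_k}e_k.$$
Then $(a+u)^Tz=(a+u)^Tx$ and $u^Tx=\eta A$. Also
$$u^Tz=\frac{\eta(1+\eta)A^2}{a_kx_k+\eta A}\ge\frac{\eta A}{1/N+\eta}.$$
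Using (2), $\Theta(z)\ge0$ and $\rho=1/N+2\eta\le1$, we get
$$\Theta(x)\ge\eta A\Big(\frac\rho{1/N+\eta}-1\Big)=\frac{\eta^2A}{1/N+\eta}\ge\eta^2A.$$
This is (3). ∎

### B. Proof of Theorem VI.2

The left inequality is Theorem VI.1. For the right inequality it suffices to treat $\mathcal V_{\rm lin}$. Scale all utilities so that $\alpha=1$ and $\beta=\kappa$, and note that $N\ge4$. Set
$$\sigma=10^{-5},\qquad c=\frac{\sigma^3}{2048},\qquad M=\frac{256N}\sigma,\qquad\varepsilon=\frac{\sigma^2\kappa}2.$$

*Step 1: the game.* Let $I$ be the set of odd integers $n\in[0,N-1]$ with $|n-(N-1)/2|\le\sqrt N$. For $S\subseteq\mathcal N$, let $f(S)$ be the number of $n\in I$ with $n<|S|$. Then $0\le f\le\sqrt N+1$. Adding an element to $S$ raises $f$ by $\iota(S)$, where $\iota(S)=1$ if $|S|\in I$ and $\iota(S)=0$ otherwise.

For $j\notin S$, define
$$\ell_{S,j}(y)=f(S)+\iota(S)y_j+\sum_{i\notin S\cup\{j\}}y_i,\qquad H=\min_{S,j}\ell_{S,j}.$$
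At the indicator vector $\mathbf 1_T$ of any $T\subseteq\mathcal N$,
$$\ell_{S,j}(\mathbf 1_T)=f\big(S\cup(T\cap\{j\})\big)+\big|T\setminus(S\cup\{j\})\big|\ge f(S\cup T)\ge f(T).$$
Equality holds throughout for $T=S$ and for $T=S\cup\{j\}$. Hence $H$ is the linear interpolation of $f$ on every edge of the unit cube.

Put
$$\Theta_0(x)=\mathbf 1^Tx+N+(\kappa-1)H(x-\mathbf 1/\kappa).$$
This is a minimum of finitely many affine functions with gradients in $[1,\kappa]^N$. Since $H(-\mathbf 1/\kappa)\ge-N/\kappa$, we have $\Theta_0(0)\ge0$.

Replace this minimum by its exponential smoothing, as in Example IV.1. This gives a smooth concave $\Theta$ with $\Theta_0\le\Theta\le\Theta_0+\varepsilon$. Its gradient is a convex combination of the gradients of the affine pieces. Thus $(\Theta/N,\dots,\Theta/N)\in\mathcal F^{[1,\kappa]}$.

We work on the $N2^{N-1}$ edges of the box $[1/\kappa,1+1/\kappa]^N$. Along the edge $E$ from $v_S$ to $v_{S\cup\{j\}}$, the function $\Theta_0$ has the constant slope $g_E=1+(\kappa-1)\iota(S)$. On every edge,
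$$\Theta\le\tfrac32N+N+(\sqrt N-1)(\sqrt N+1)+\varepsilon\le4N.$$

Suppose that a self-financing scheme has guarantee at least $1-c\kappa/N$. Lemma IV.1(c) with $\rho=1/2$ has $K\le64$, so
$$a(x)^Tx\le256N\qquad\text{on every edge.}\tag{9}$$
For an edge $E$ in direction $j$, let $d_E$ be the increment of $\psi_j$ along $E$. We derive two incompatible bounds on the average of $|d_E-g_E|$.

*Step 2: the budget forces a large average.* Apply (1) in each direction and sum. The signed sum of the $d_E$ is $\sum_j\Delta\psi_j=\Delta\Theta$. The signed sum of the $g_E$ is $N\Delta\Theta_0$. Hence
$$\sum_E|d_E-g_E|\ge(N-1)|\Delta\Theta_0|-2^N\varepsilon.$$
In a fixed direction $j$, the signs in (1) sum to zero, and all edges with $|S|\in I$ have the same sign. So
$$|\Delta\Theta_0|=(\kappa-1)\cdot\#\{S\subseteq\mathcal N\setminus\{j\}:|S|\in I\}.$$
A uniformly random subset of $\mathcal N\setminus\{j\}$ has odd size with probability $1/2$. By Chebyshev's inequality, its size differs from $(N-1)/2$ by more than $\sqrt N$ with probability at most $1/4$. Since $\kappa-1\ge\kappa/2$, it follows that $|\Delta\Theta_0|\ge2^{N-1}\kappa/8$. Therefore
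$$\operatorname{avg}_E|d_E-g_E|\ge\frac{3\kappa}{32}-\varepsilon\ge\frac\kappa{16}.\tag{10}$$

*Step 3: the guarantee determines the incentive inside an edge.* Let $x$ lie on an edge $E$ in direction $j$, at distance at least $\sigma$ from both ends. Write $a=a(x)$. Choose any $k\ne j$, and let $u=(M/x_k)e_k$. For $r=\pm\sigma$, put
$$z=x+re_j-\frac{ra_j}{a_k+u_k}e_k.$$
Then $(a+u)^T(z-x)=0$. Suppose that $z\ge0$. Since $\Theta(x)+u^Tx\le2M$ and $c\kappa/N\le1/2$, inequality (2) gives
$$\Theta(z)-\Theta(x)+u^T(z-x)\le\frac{4c\kappa M}N=\frac{\sigma^2\kappa}2.$$

The point $x+re_j$ lies on $E$, so $\Theta(x+re_j)-\Theta(x)\ge rg_E-\varepsilon$. Apply the mean value theorem to the remaining change, in coordinate $k$. For some $\theta\in[1,\kappa]$, we obtain
$$r(g_E-\lambda a_j)\le\sigma^2\kappa,\qquad\lambda=\frac{M+\theta x_k}{M+a_kx_k}.\tag{11}$$
Both $\theta x_k$ and $a_kx_k$ lie in $[0,256N]$, the latter by (9). Hence $|\lambda-1|\le\sigma$.

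For $r=-\sigma$, the condition $z\ge0$ holds automatically. Then (11) gives
$$a_j\le\frac{g_E+\sigma\kappa}{1-\sigma}\le g_E+4\sigma\kappa\le2\kappa.$$
It follows that $\sigma a_j\le M\le(a_k+u_k)x_k$, so $z\ge0$ for $r=\sigma$ as well. In that case (11) gives $a_j\ge\lambda a_j-\sigma a_j\ge g_E-3\sigma\kappa$. Thus
$$|a_j(x)-g_E|\le4\sigma\kappa.\tag{12}$$

*Step 4: the ends of the edges.* Let $b_E$ be the value of $a_j$ at the lower end of $E$. Since $\psi_j$ is concave in $x_j$, we have $0\le a_j\le b_E$ along $E$. Together with (12), this gives
$$|d_E-g_E|\le4\sigma\kappa+2\sigma(b_E+\kappa).$$
Every coordinate of a vertex is at least $1/\kappa$. By (9), the values $b_E$ of the edges that have a given vertex as their lower end therefore sum to at most $256N\kappa$. There are $2^N$ vertices and $N2^{N-1}$ edges, so $\operatorname{avg}_Eb_E\le512\kappa$. Consequently,
$$\operatorname{avg}_E|d_E-g_E|\le1030\,\sigma\kappa<\frac\kappa{16},$$
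which contradicts (10). ∎
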